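\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb P\left[#1\right]}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ms}[1]{\mathsf{#1}}
\newcommand{\mr}[1]{\mathrm{#1}}

\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Second-Order Fundamental Limit for Variable-Length Feedback Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider variable-length feedback (VLF) codes over a discrete memoryless channel with capacity $C>0$ for which $C_1$, the largest Kullback--Leibler divergence between two conditional output distributions, is finite. Yavas (2026) determines the second-order term of the logarithm of the maximum codebook size over such channels, using R\'enyi entropy and the extrinsic Jensen--Shannon divergence for the converse. We give a short, self-contained proof of his theorem that also reduces its remainder to a constant. For every $M\geq2$ and $\epsilon\in(0,1)$, we show that the least average decoding time for $M$ messages and error probability $\epsilon$ differs from $(1-\epsilon)\left(\frac{\log M}{C}+\frac{1}{C_1}\log\left(\log M+\frac1\epsilon\right)\right)$ by at most a constant that depends only on the channel. The converse follows the information density of the transmitted message until that message has posterior probability at least one half, and follows its log-odds afterward. Its main tools are Ville's inequality and the Cauchy--Schwarz inequality.
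\end{abstract}

\section{Introduction} \label{sec:introduction}

In variable-length feedback (VLF) coding, the transmitter sees all past channel outputs, and the receiver chooses when to decode. The cost of a code is its average decoding time. Over a discrete memoryless channel (DMC), two numbers govern this cost: the capacity $C$ and the largest Kullback--Leibler (KL) divergence $C_1$ between two conditional output distributions. Throughout the paper, $C>0$ and $C_1<\infty$.

Burnashev~\cite{Burnashev1976} shows that the optimal error exponent at rate $R\in(0,C)$ is $C_1(1-\frac RC)$. Yamamoto and Itoh~\cite{YamamotoItoh1979} achieve it with a scheme that first communicates the message and then confirms the receiver's guess. Truong and Tan~\cite{TruongTan2019} treat the moderate-deviations regime.

Let $M^*(N,\epsilon)$ be the largest number of messages that can be sent with average decoding time $N$ and error probability $\epsilon$. For fixed $\epsilon\in(0,1)$, Polyanskiy \emph{et al.}~\cite{PolyanskiyPoorVerdu2011} place $\log M^*(N,\epsilon)$ between $\frac{NC}{1-\epsilon}-\log N-O(1)$ and $\frac{NC}{1-\epsilon}+O(1)$. Yavas and Tan~\cite{YavasTan2025} replace $\log N$ in the lower bound by $\frac{C}{C_1}\log N+\log\log N$. Achievability bounds without an iterated-logarithm loss are known for binary asymmetric channels~\cite{YangEtAl2022} and for binary-input symmetric channels~\cite{YavasPM2026}.

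Yavas~\cite[Th.~1]{Yavas2026} settles the second-order term. Let $A_N\triangleq\max\{\log N,\log\frac1{\epsilon_N}\}$, and let $h_{\mr b}$ be the binary entropy function. If $\epsilon_N$ stays away from one and $\log\frac{1}{\epsilon_N}\leq(C_1-\eta)N$ for some $\eta>0$, he proves
\begin{align}
    \log M^*(N,\epsilon_N) &\geq \frac{NC}{1-\epsilon_N}-\frac{C}{C_1}A_N-\left(1-\frac{C}{C_1}\right)\log A_N-O(1), \label{eq:yavas-ach}\\
    \log M^*(N,\epsilon_N) &\leq \frac{NC+h_{\mr b}(\epsilon_N)}{1-\epsilon_N}-\frac{C}{C_1}A_N+o(A_N). \label{eq:yavas-conv}
\end{align}
The bound~\eqref{eq:yavas-ach} is derived from the non-asymptotic result of~\cite{YavasTan2025}. The proof of~\eqref{eq:yavas-conv}, the only one that we know of, has two stages. The first compares the Shannon and R\'enyi entropies of the posterior, by way of the Sibson capacity, to show that the conditional error probability at decoding is usually close to zero or one. The second compares the extrinsic Jensen--Shannon divergence of~\cite{NaghshvarJavidiWigger2015} with the mutual information at each channel use, by way of a chi-square expansion and a vanishing posterior threshold.

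\subsection{Main Contributions}

We give a shorter proof of~\eqref{eq:yavas-ach} and~\eqref{eq:yavas-conv} that needs neither stage. Under the same assumptions, it yields the stronger expansion
\begin{align}
    \log M^*(N,\epsilon_N) &= \frac{NC}{1-\epsilon_N}-\frac{C}{C_1}A_N+O(1). \label{eq:intro-main}
\end{align}
We obtain~\eqref{eq:intro-main} from a non-asymptotic estimate that holds for all $M\geq2$ and $\epsilon\in(0,1)$.

The converse rests on two observations. First, once we condition on the transmitted message, its information density has drift at most $C$, and its posterior log-odds have drift at most $C_1$. We switch from the first process to the second when the log-odds become non-negative. By Ville's inequality, the switch costs only a constant. Second, a decoder that stops very early is almost never right, whereas a decoder that stops late and is wrong has wasted time of order $\log M$. Informally, if late errors have probability $p$, then they waste time of order $p\log M$, while confirming the message to that reliability takes time $\frac{1-\epsilon}{C_1}\log\frac1p$. The best choice of $p\leq\epsilon$ has order $(\log M+\frac1\epsilon)^{-1}$, which explains both terms in $A_N$.

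Several ingredients come from earlier work. Joining a process with drift $C$ to a process with drift $C_1$ is Burnashev's idea~\cite{Burnashev1976}. Berlin \emph{et al.}~\cite{BerlinEtAl2009} simplify his converse by cutting the transmission at a stopping time and treating the remainder as a binary hypothesis test. Their stopping time is observable by the receiver, whereas ours depends on the message. The posterior log-odds are central to~\cite{NaghshvarJavidiWigger2015}, and the first time at which the true message reaches posterior one half appears in the achievability analysis of~\cite{YangEtAl2022}. Our distinction between early and late errors is suggested by~\cite[Th.~2]{Yavas2026}, which shows that first-order-optimal codes make almost all their errors on a short branch.

We include an achievability proof so that neither direction depends on an earlier coding theorem. The scheme is a variant of the communication and confirmation schemes in~\cite{Burnashev1976,YamamotoItoh1979,YavasTan2025}, and it uses the random codebook and the time-zero stopping of~\cite{PolyanskiyPoorVerdu2011}. It keeps a single score for each message through all phases, which shortens the analysis. We do not revisit the two complementary theorems of~\cite{Yavas2026}, on the structure of optimal codes and on the erasure channel.

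\subsection{Paper Organization}

Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the code model, and Section~\ref{sec:main} gives the results. Section~\ref{sec:supporting} proves three lemmas, which Section~\ref{sec:proof} combines into the converse. Section~\ref{sec:conclusion} concludes, and the appendix proves achievability.

\section{Notation and Definitions} \label{sec:notation}

Logarithms are natural, $[M]\triangleq\{1,\ldots,M\}$, $u^+\triangleq\max\{u,0\}$, and $1\{\cdot\}$ is the indicator function. The DMC has finite alphabets $\mc X$ and $\mc Y$, and $P_x$ is the output distribution under input $x$. With $D(\cdot\|\cdot)$ denoting the KL divergence,
\begin{align}
    C\triangleq\max_{P_X}I(X;Y)>0, \qquad C_1\triangleq\max_{x,x'\in\mc X}D(P_x\|P_{x'})<\infty, \qquad \gamma\triangleq\frac{C}{C_1}.
\end{align}
We discard output symbols that no input can produce. Since $C_1<\infty$, every $P_x$ then has full support, and
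\begin{align}
    B\triangleq\max_{x,x',y}\log\frac{P_x(y)}{P_{x'}(y)}\in(0,\infty).
\end{align}
A \emph{mixture} is a convex combination of the distributions $P_x$. Let $P_X^*$ achieve capacity, and let $P_Y^*$ be the mixture that it induces. For all $x\in\mc X$, $y\in\mc Y$, and mixtures $V$,
\begin{align}
    \left|\log\frac{P_x(y)}{V(y)}\right|\leq B, \qquad D(P_x\|V)\leq C_1, \qquad D(P_x\|P_Y^*)\leq C. \label{eq:channel-facts}
\end{align}
The first bound follows from the definition of $B$, and the second from convexity. The third is the optimality condition for capacity~\cite[Th.~4.5.1]{Gallager1968}. Since $C=\sum_xP_X^*(x)D(P_x\|P_Y^*)$, we have $C\leq C_1\leq B$, and hence $\gamma\in(0,1]$.

We use two textbook facts about martingales; see, e.g.,~\cite{Williams1991}. The first is Ville's inequality: a positive martingale $\{J_t\}$ with $J_0=1$ satisfies
\begin{align}
    \Prob{\sup_{t\geq0}\log J_t\geq u}\leq e^{-u}\quad\text{for all }u\geq0, \qquad\text{and hence}\qquad \E{\sup_{t\geq0}\log J_t}\leq1. \label{eq:ville}
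\end{align}
For the second, let $\{\xi_t\}$ be a martingale with $\xi_0=0$ whose increments have conditional variance at most $B^2$, and let $\tau$ be a stopping time with finite mean. The stopped martingale is then bounded in $L^2$, and
\begin{align}
    \E{\xi_\tau}=0, \qquad \E{\xi_\tau^2}\leq B^2\,\E{\tau}. \label{eq:wald}
\end{align}

\section{Problem Formulation} \label{sec:problem}

We use the model of~\cite{PolyanskiyPoorVerdu2011,Yavas2026}.

\begin{definition}[VLF code] \label{def:code}
Let the message $W$ be uniform on $[M]$. An $(N,M,\epsilon)$-VLF code is specified by
\begin{enumerate}
\item common randomness $U$, independent of $W$, that takes at most three values;
\item encoders that produce the inputs $X_t=\ms f_t(U,W,Y^{t-1})$ for $t\geq1$, where $Y_t$ has distribution $P_{X_t}$ given $(U,W,Y^{t-1})$;
\item a stopping time $\tau\geq0$ of the filtration $\mc F_t\triangleq\sigma(U,Y^t)$, with $\E{\tau}\leq N$;
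\item decoders that produce the estimate $\widehat W=\ms g_\tau(U,Y^\tau)\in[M]$, with $\Prob{\widehat W\neq W}\leq\epsilon$.
\end{enumerate}
\end{definition}

The fundamental limit $M^*(N,\epsilon)$ is the largest $M$ for which such a code exists. The encoders are defined for every $t$, so in the analysis we let the channel keep running after time $\tau$.

\section{Main Results} \label{sec:main}

For an integer $M\geq2$ and $\epsilon\in(0,1)$, define
\begin{align}
    T\triangleq\log M+\frac1\epsilon, \qquad L\triangleq\log M+\gamma\log T. \label{eq:T-L}
\end{align}
Both $\log M$ and $\log T$ lie in $(0,T-1]$, so
\begin{align}
    0<L\leq2(T-1). \label{eq:L-bound}
\end{align}

\begin{theorem} \label{thm:main}
For every DMC with $C>0$ and $C_1<\infty$, there is a constant $c>0$ such that the following statements hold for all $N>0$, $M\geq2$, and $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If an $(N,M,\epsilon)$-VLF code exists, then $NC\geq(1-\epsilon)L-c$.
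\item[(b)] If $NC\geq(1-\epsilon)L+c$, then an $(N,M,\epsilon)$-VLF code exists.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Section~\ref{sec:proof} proves (a), and the appendix proves (b). Each gives an explicit constant, and $c$ is the larger of the two.
\end{IEEEproof}

Solving for $M$ gives the main theorem of~\cite{Yavas2026} with a bounded remainder.

\begin{corollary} \label{cor:expansion}
Let the DMC satisfy $C>0$ and $C_1<\infty$, and let $\bar\epsilon\in(0,1)$ and $\eta\in(0,C_1)$. There exist $c'$, depending only on the channel and $\bar\epsilon$, and $N_0$, depending also on $\eta$, such that
\begin{align}
    \left|\log M^*(N,\epsilon_N)-\frac{NC}{1-\epsilon_N}+\frac{C}{C_1}A_N\right|\leq c', \qquad A_N\triangleq\max\left\{\log N,\log\frac1{\epsilon_N}\right\}, \label{eq:expansion}
\end{align}
whenever $N\geq N_0$, $0<\epsilon_N\leq\bar\epsilon$, and $\log\frac1{\epsilon_N}\leq(C_1-\eta)N$.
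\end{corollary}

\begin{IEEEproof}
Write $\epsilon=\epsilon_N$ and $K\triangleq\frac{NC}{1-\epsilon}-\gamma A_N$. For large $N$, we have $A_N\leq(C_1-\eta)N$, and therefore $\gamma\eta N\leq K\leq\frac{NC}{1-\bar\epsilon}$.

For the lower bound, set $d\triangleq\log(1+\frac{C}{1-\bar\epsilon})$ and $M\triangleq\lfloor\exp\{K-d-\frac{c}{1-\bar\epsilon}\}\rfloor$, which is at least $2$ for large $N$. Then $\log T\leq A_N+d$, so $L\leq\frac{NC}{1-\epsilon}-\frac{c}{1-\bar\epsilon}$. Part (b) of Theorem~\ref{thm:main} applies and gives $\log M^*(N,\epsilon)\geq K-d-\frac{c}{1-\bar\epsilon}-\log2$.

For the upper bound, it suffices to consider a code with $\log M>K$. If $A_N=\log\frac1\epsilon$, then $T\geq e^{A_N}$. If $A_N=\log N$, then $T\geq K\geq NC-\log N\geq\frac C2e^{A_N}$ for large $N$. In either case, part (a) gives
\begin{align}
    \log M\leq\frac{NC+c}{1-\epsilon}-\gamma\log T\leq K+\frac{c}{1-\bar\epsilon}+\left(\log\frac2C\right)^+,
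\end{align}
which completes the proof.
\end{IEEEproof}

Since $A_N\geq\log N\to\infty$ and $h_{\mr b}\geq0$, Corollary~\ref{cor:expansion} implies both~\eqref{eq:yavas-ach} and~\eqref{eq:yavas-conv}. The $O(1)$ term in~\eqref{eq:yavas-ach} depends only on the channel and $\bar\epsilon$, and the $o(A_N)$ term in~\eqref{eq:yavas-conv} is uniform over the admissible pairs $(N,\epsilon_N)$, as~\cite[Th.~1]{Yavas2026} requires. In particular, $\log M^*(N,\epsilon)=\frac{NC}{1-\epsilon}-\frac{C}{C_1}\log N+O(1)$ for every fixed $\epsilon\in(0,1)$.

\section{Supporting Results for the Converse} \label{sec:supporting}

Fix an $(N,M,\epsilon)$-VLF code with $M\geq2$. The likelihood of message $m$ and its posterior probability given $\mc F_t$ are
\begin{align}
    p_t(m)\triangleq\prod_{s=1}^tP_{\ms f_s(U,m,Y^{s-1})}(Y_s), \qquad \rho_m(t)\triangleq\frac{p_t(m)}{\sum_{m'}p_t(m')}. \label{eq:posterior}
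\end{align}
With $q_t\triangleq\prod_{s=1}^tP_Y^*(Y_s)$, the information density and the log-odds of the transmitted message are
\begin{align}
    S_t\triangleq\log\frac{p_t(W)}{q_t}, \qquad \Lambda_t\triangleq\log\frac{\rho_W(t)}{1-\rho_W(t)}=\log\frac{p_t(W)}{\sum_{m\neq W}p_t(m)}.
\end{align}
Both are adapted to the filtration $\mc K_t\triangleq\sigma(U,W,Y^t)$, which includes the message. Their increments are
\begin{align}
    S_t-S_{t-1}=\log\frac{P_{X_t}(Y_t)}{P_Y^*(Y_t)}, \qquad \Lambda_t-\Lambda_{t-1}=\log\frac{P_{X_t}(Y_t)}{V_t(Y_t)},
\end{align}
where $V_t$ is the $\mc K_{t-1}$-measurable mixture of the distributions $P_{\ms f_t(U,m,Y^{t-1})}$, $m\neq W$, with weights proportional to $p_{t-1}(m)$. By~\eqref{eq:channel-facts}, both increments are at most $B$ in absolute value, and their conditional means given $\mc K_{t-1}$ are at most $C$ and $C_1$, respectively.

We join the two processes at the $\mc K_t$-stopping time $\nu\triangleq\inf\{t\geq0:\Lambda_t\geq0\}$, which may be infinite:
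\begin{align}
    R_t\triangleq\begin{cases}S_t,&t\leq\nu,\\ S_\nu+\gamma(\Lambda_t-\Lambda_\nu),&t>\nu.\end{cases} \label{eq:R}
\end{align}
Since $\{t\leq\nu\}\in\mc K_{t-1}$ and $\gamma C_1=C$, the joined process satisfies
\begin{align}
    R_0=0, \qquad |R_t-R_{t-1}|\leq B, \qquad \E{R_t-R_{t-1}\mid\mc K_{t-1}}\leq C. \label{eq:R-drift}
\end{align}
The first lemma bounds $R_t$ from below in terms of the current log-odds, through the function
\begin{align}
    \phi(u)\triangleq\min\{u,\gamma u\}.
\end{align}

\begin{lemma} \label{lem:pathwise}
There is a random variable $G\geq0$ with $\E{G}\leq B+2$ such that, for all $t\geq0$,
\begin{align}
    R_t\geq\log M+\phi(\Lambda_t)-G. \label{eq:pathwise}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\bar p_t\triangleq\frac1M\sum_mp_t(m)$, which is the probability of the observed output sequence given $U$. The likelihood ratio $q_t/\bar p_t$ is a positive $\mc F_t$-martingale that starts at one. By~\eqref{eq:ville}, $G_0\triangleq\sup_{t\geq0}\log(q_t/\bar p_t)\geq0$ has mean at most one. Since $p_t(W)=M\rho_W(t)\bar p_t$,
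\begin{align}
    S_t\geq\log M+\log\rho_W(t)-G_0 \qquad\text{for all }t\geq0. \label{eq:S-lower}
\end{align}
If $t<\nu$, then $\Lambda_t<0$ and $\rho_W(t)\geq\frac12e^{\Lambda_t}$. Thus, $R_t=S_t\geq\log M+\Lambda_t-G_0-\log2$.

If $t\geq\nu$, we use $\rho_W(\nu)\geq\frac12$ and $\Lambda_\nu\leq B$. The latter holds because $\Lambda_0=-\log(M-1)\leq0$ and no increment exceeds $B$. Applying~\eqref{eq:S-lower} at time $\nu$ gives $R_t\geq\log M+\gamma\Lambda_t-G_0-\log2-B$.

In both cases,~\eqref{eq:pathwise} holds with $G\triangleq G_0+B+\log2$.
\end{IEEEproof}

Optional stopping and~\eqref{eq:R-drift} give $C\,\E{\tau}\geq\E{R_\tau}$. The second lemma shows that an unlikely event can be removed from both sides at a small cost.

\begin{lemma} \label{lem:remove}
For every event $\mc D$,
\begin{align}
    C\,\E{\tau1\{\mc D^{\mr c}\}}\geq\E{R_\tau1\{\mc D^{\mr c}\}}-B\sqrt{\Prob{\mc D}\E{\tau}}. \label{eq:remove}
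\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\xi_t\triangleq R_t-\sum_{s=1}^t\E{R_s-R_{s-1}\mid\mc K_{s-1}}$. By~\eqref{eq:R-drift}, this martingale satisfies the hypotheses of~\eqref{eq:wald}, and $C\tau\geq R_\tau-\xi_\tau$. Multiply this inequality by $1\{\mc D^{\mr c}\}$ and take expectations. By~\eqref{eq:wald} and the Cauchy--Schwarz inequality, $\E{\xi_\tau1\{\mc D^{\mr c}\}}=-\E{\xi_\tau1\{\mc D\}}\leq B\sqrt{\Prob{\mc D}\E{\tau}}$.
\end{IEEEproof}

The third lemma relates the terminal log-odds to the error probability.

\begin{lemma} \label{lem:odds}
We have $\E{e^{-\Lambda_\tau}}=M-1$. Moreover, for every $\mc A\in\mc F_\tau$,
\begin{align}
    \E{e^{-\Lambda_\tau}1\{\mc A,\widehat W=W\}}=\Prob{\mc A,\widehat W\neq W}. \label{eq:odds}
\end{align}
\end{lemma}

\begin{IEEEproof}
Splitting over the events $\{\tau=t\}$ shows that $\Prob{W=m\mid\mc F_\tau}=\rho_m(\tau)$. Hence, $\E{e^{-\Lambda_\tau}1\{W=m\}\mid\mc F_\tau}=1-\rho_m(\tau)$. Summing over $m$ proves the first claim. Choosing $m=\widehat W$, which is $\mc F_\tau$-measurable, proves the second.
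\end{IEEEproof}

\section{Proof of the Converse Bound in Theorem~\ref{thm:main}} \label{sec:proof}

If $C\,\E{\tau}>L$, there is nothing to prove. By~\eqref{eq:L-bound}, we may therefore assume that $C\,\E{\tau}\leq2T$. We partition the sample space into early decisions, late correct decisions, and late errors:
\begin{align}
    \mc E\triangleq\left\{\tau\leq\frac{\log M}{2B}\right\}, \qquad \mc C\triangleq\mc E^{\mr c}\cap\{\widehat W=W\}, \qquad \mc D\triangleq\mc E^{\mr c}\cap\{\widehat W\neq W\}.
\end{align}
Set $z\triangleq T\,\Prob{\mc D}$.

\emph{Early decisions.} By~\eqref{eq:posterior} and the definition of $B$, we have $\rho_m(t)\leq\frac{e^{Bt}}{M}$, so every terminal posterior probability is at most $\frac1{\sqrt M}$ on $\mc E$. The probability $s\triangleq\Prob{\mc E,\widehat W=W}$ thus satisfies $s\sqrt M\leq\Prob{\mc E}\leq s+\epsilon$. Using~\eqref{eq:L-bound}, $\log M\leq2(\sqrt M-1)$, and $M\geq2$, we obtain
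\begin{align}
    sL\leq\frac{2\epsilon T}{\sqrt M-1}\leq\frac{2(1+\log M)}{\sqrt M-1}\leq9, \qquad\text{and so}\qquad \Prob{\mc C}L\geq(1-\epsilon-s)L\geq(1-\epsilon)L-9. \label{eq:C-prob}
\end{align}
Furthermore, $\log M+\phi(\Lambda_\tau)\geq\min\{\log M+\Lambda_\tau,0\}\geq-\frac1Me^{-\Lambda_\tau}$. By Lemma~\ref{lem:odds},
\begin{align}
    \E{(\log M+\phi(\Lambda_\tau))1\{\mc E\}}\geq-1. \label{eq:early}
\end{align}

\emph{Late correct decisions.} The function $\phi$ is increasing with slope at most one, and $\phi(\log T)=\gamma\log T$. Since $u^+\leq e^{u/2}$,
\begin{align}
    \log M+\phi(\Lambda_\tau)\geq L-(\log T-\Lambda_\tau)^+\geq L-\sqrt{Te^{-\Lambda_\tau}}.
\end{align}
Lemma~\ref{lem:odds} with $\mc A=\mc E^{\mr c}$ gives $\E{Te^{-\Lambda_\tau}1\{\mc C\}}=z$. The Cauchy--Schwarz inequality and~\eqref{eq:C-prob} then yield
\begin{align}
    \E{(\log M+\phi(\Lambda_\tau))1\{\mc C\}}\geq(1-\epsilon)L-9-\sqrt z. \label{eq:late-correct}
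\end{align}

\emph{Late errors.} Since $\Prob{\mc D}\leq\epsilon$, we have $\Prob{\mc D}\log M=z-\frac{1}{\epsilon}\Prob{\mc D}\geq z-1$. Hence,
\begin{align}
    C\,\E{\tau1\{\mc D\}}\geq\frac{C}{2B}(z-1). \label{eq:late-error}
\end{align}

We now combine the three cases. Since $\mc D^{\mr c}=\mc E\cup\mc C$, Lemma~\ref{lem:pathwise},~\eqref{eq:early}, and~\eqref{eq:late-correct} give
\begin{align}
    \E{R_\tau1\{\mc D^{\mr c}\}}\geq(1-\epsilon)L-\sqrt z-B-12.
\end{align}
Substitute this bound and $\Prob{\mc D}\E{\tau}\leq\frac{2z}{C}$ into Lemma~\ref{lem:remove}, and add~\eqref{eq:late-error}. As $C\leq B$, the result is
\begin{align}
    NC\geq C\,\E{\tau}\geq(1-\epsilon)L-B-13+\left[\frac{C}{2B}z-\left(1+B\sqrt{\frac2C}\right)\sqrt z\right].
\end{align}
The bracket is a quadratic in $\sqrt z$ with a positive leading coefficient. Minimizing it proves part (a) with the constant $B+13+\frac{B}{2C}\left(1+B\sqrt{2/C}\right)^2$.
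\hfill\IEEEQED

\section{Conclusion} \label{sec:conclusion}

For DMCs with $C>0$ and $C_1<\infty$, we have reproved the second-order expansion of Yavas~\cite{Yavas2026} and reduced its remainder to a constant. The converse uses one process that joins the information density of the transmitted message to its log-odds, together with a second-moment bound that charges late errors for the time they use. We have not optimized the constants. The proof relies on bounded log-likelihood ratios and therefore does not cover channels with $C_1=\infty$.

\appendix[Proof of the Achievability Bound in Theorem~\ref{thm:main}]

We first allow unrestricted common randomness and reduce it to three values at the end. Choose inputs $x_{\mr A}$ and $x_{\mr R}$ with $D(P_{x_{\mr A}}\|P_{x_{\mr R}})=C_1$. These two distributions differ, so
\begin{align}
    \beta\triangleq\sum_{y}\sqrt{P_{x_{\mr A}}(y)P_{x_{\mr R}}(y)}<1.
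\end{align}

\emph{The scheme.} The terminals share independent symbols $X_t^{(m)}\sim P_X^*$ for $t\geq1$ and $m\in[M]$. Both maintain a score $Z_t(m)$ for every message, starting from $Z_0(m)=-\log M$. Channel use $t$ is one of two types.
\begin{enumerate}
\item If all scores $Z_{t-1}(m)$ are negative, it is a \emph{communication step}. The encoder sends $X_t^{(W)}$, and the score of each message $m$ changes by $\log\big(P_{X_t^{(m)}}(Y_t)/P_Y^*(Y_t)\big)$.
\item Otherwise, it is a \emph{confirmation step} for the smallest $m$ with $Z_{t-1}(m)\geq0$. The encoder sends $x_{\mr A}$ if $W=m$ and $x_{\mr R}$ if $W\neq m$. The score of $m$ changes by $\log\big(P_{x_{\mr A}}(Y_t)/P_{x_{\mr R}}(Y_t)\big)$, and all other scores stay fixed.
\end{enumerate}
The decoder stops at the first time $\tau$ at which some score is at least $\log T$, and it outputs the smallest message with such a score.

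For the analysis, condition on $W=w$, let the scheme run forever, and use the filtration generated by the outputs and the shared symbols up to the current time. The type of each step is determined by the past.

\emph{Error probability.} For $m\neq w$, the process $e^{Z_t(m)}$ is a martingale. Indeed, in a communication step, $X_t^{(m)}$ is independent of $Y_t$ and the past, so the factor multiplying $e^{Z_{t-1}(m)}$ has conditional mean one. The same is true in a confirmation step for $m$, because then $Y_t\sim P_{x_{\mr R}}$. By~\eqref{eq:ville}, the score of $m$ ever reaches $\log T$ with probability at most $\frac1{MT}$. The probability of stopping with a wrong decision is therefore at most $\frac1T$.

\emph{Decoding time.} Fix $k\geq1$ and let $\tau_k\triangleq\min\{\tau,k\}$. Among the first $\tau_k$ steps, let $n_0$ count the communication steps, $n_1$ the confirmation steps for $w$, and $n_2$ the confirmation steps for other messages.

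The function $\psi(v)\triangleq\min\{v,\sqrt v\}$ is concave, so $\psi(e^{Z_t(m)})$ is a non-negative supermartingale for each $m\neq w$. It starts at $\frac1M$. In a confirmation step for $m$, we have $v=e^{Z_{t-1}(m)}\geq1$, and the next value has conditional mean at most $\beta\sqrt v\leq\psi(v)-(1-\beta)$. The expected number of these steps is thus at most $\frac1{M(1-\beta)}$. Summing over $m\neq w$ gives
\begin{align}
    \E{n_2}\leq\frac1{1-\beta}. \label{eq:n2}
\end{align}

Next, write $Z_t(w)=-\log M+\Gamma_t+\Theta_t$, where $\Gamma_t$ sums the increments from communication steps and $\Theta_t$ sums those from confirmation steps for $w$. These increments have conditional means $C$ and $C_1$, respectively, so $\E{\Gamma_{\tau_k}}=C\,\E{n_0}$ and $\E{\Theta_{\tau_k}}=C_1\E{n_1}$. Since $Z_{\tau_k}(w)\leq\log T+B$,
\begin{align}
    C\,\E{n_0}+C_1\E{n_1}\leq\log M+\log T+B. \label{eq:n01}
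\end{align}
The process $e^{-\Theta_t}$ is a martingale, so~\eqref{eq:ville} shows that $G'\triangleq\sup_{t\geq0}(-\Theta_t)\geq0$ has mean at most one. The sum $\Gamma_t$ changes only when $Z_{t-1}(w)<0$, in which case $\Gamma_{t-1}<\log M+G'$. Hence, $\Gamma_t\leq\log M+G'+B$ for all $t$, and
\begin{align}
    C\,\E{n_0}\leq\log M+B+1. \label{eq:n0}
\end{align}
Adding $\gamma$ times~\eqref{eq:n01} to $1-\gamma$ times~\eqref{eq:n0} gives $C\,\E{n_0+n_1}\leq L+B+1$. We add~\eqref{eq:n2} multiplied by $C$ and let $k\to\infty$ to obtain
\begin{align}
    C\,\E{\tau}\leq L+c_0, \qquad c_0\triangleq B+1+\frac{C}{1-\beta}.
\end{align}
In particular, $\tau$ is finite almost surely.

\emph{Stopping at time zero.} Since $\frac1T<\epsilon$, the number $\pi\triangleq\frac{1-\epsilon}{1-1/T}$ lies in $(0,1)$. Using a shared coin, the terminals run the scheme with probability $\pi$. Otherwise, the decoder outputs message $1$ at time zero. The decision is correct with probability at least $\pi(1-\frac1T)=1-\epsilon$. By~\eqref{eq:L-bound}, the resulting decoding time $\tau'$ satisfies
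\begin{align}
    C\,\E{\tau'}\leq\pi L+c_0=(1-\epsilon)L+\frac{(1-\epsilon)L}{T-1}+c_0\leq(1-\epsilon)L+c_0+2.
\end{align}

\emph{Reducing the common randomness.} We argue as in~\cite[Th.~19]{PolyanskiyPoorVerdu2011}. Almost every realization of the coin and the shared symbols defines a deterministic code with a finite average decoding time. Associate with this code the point in $\mathbb R^2$ formed by its average decoding time and its error probability. The mean of an integrable random vector lies in the convex hull of its values. By Carath\'eodory's theorem, the mean of these points is therefore a convex combination of at most three of them. Letting $U$ select among the corresponding codes preserves both averages and satisfies Definition~\ref{def:code}. This proves part (b) with the constant $c_0+2$.
\hfill\IEEEQED

\end{document}
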